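\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}

\title{The Complexity of Approximate Data-Driven Norm Synthesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A norm for a multi-agent system can be synthesised from traces labelled as acceptable or unacceptable. Deciding whether some conditional norm matches all the labels is known to be NP-complete. We show that, even when such a norm exists, it is NP-hard to do appreciably better than guessing. On data of size $N$ with equally many traces of each label, it is NP-hard, for every fixed $\varepsilon>0$, to find any number $k$ of norms and a Boolean combination of them with accuracy above $1/2+k/N^{1-\varepsilon}$. A simple algorithm matches this bound up to the $\varepsilon$ in the exponent. For constant $k$, gaining any constant over $1/2$ is NP-hard already on traces of length 13. We also determine, for every fixed number of norms and every fixed trace length, whether exact synthesis is polynomial or NP-complete.
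\end{abstract}

\section{Introduction}

Norms allow the designer of a multi-agent system (MAS) to influence agents without programming them. A conditional norm with a deadline comes into force when its condition holds, and then forbids or requires certain states until the deadline \citep{TDM09}. When the objective of the MAS cannot itself be stated as a norm, the designer can record traces of behaviour, label them according to whether they meet the objective, and look for a norm that is violated on exactly the unacceptable ones. \citet{DAL21} proved that deciding whether such a norm exists is NP-complete, both for prohibitions and for obligations.

That result concerns one norm which makes no mistakes. A designer would often accept some mistakes, or use several norms, perhaps with exceptions and priorities between them. Dell'Anna et al.\ left the synthesis of approximate norms for future work, and NP-completeness is compatible with an efficient algorithm that always finds two norms classifying 99\% of the traces correctly.

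In this paper, we show that these relaxations do not help in the worst case. Suppose that half of the traces are acceptable, so that guessing has accuracy $1/2$, and that a single norm is promised to classify all traces correctly. One can spend a separate norm on each of $k$ unacceptable traces, which gives accuracy at least $1/2+k/N$ on data of size $N$. We prove that this is essentially optimal: exceeding $1/2+k/N^{1-\varepsilon}$ is NP-hard for every fixed $\varepsilon>0$, even if the algorithm chooses $k$ and combines the norms by an arbitrary Boolean function (Theorem~\ref{thm:main}). The traces in that proof have length up to $N^{\varepsilon}$. On traces of length 13, we show that it is still NP-hard to gain a constant over $1/2$ with a constant number of norms, or with a monitor that has a constant number of control states (Theorem~\ref{thm:short}). Finally, exact synthesis of $k$ norms from traces of length at most $\ell$ is polynomial if $\ell=1$ or $k+\ell\le4$, and NP-complete otherwise (Theorem~\ref{thm:exact}). Each of the three theorems implies the NP-hardness of prohibition and obligation synthesis.

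The closest work is that of \citet{DAL21}, whose reductions use traces of length up to 6. We reuse their device of placing states that represent literals between a condition state and a prohibited state. \citet{DAD22} later developed a heuristic for revising norms and evaluated its accuracy experimentally. We know of no earlier inapproximability result for this problem. There is a larger literature on fitting other formalisms to examples. The size of a smallest consistent automaton is hard to approximate \citep{PW93,CLN14}, and there are hardness results for temporal formulas \citep{FL21,BNR23}. Those results concern the size of the hypothesis, whereas the formulas inside a norm are unrestricted. \citet{PV88} related learning to colouring and set splitting, as we do in Section~\ref{sec:exact}. \citet{KS11} proved that an intersection of two halfspaces is hard to learn weakly by any function of constantly many halfspaces, and Theorem~\ref{thm:short} is a statement of the same kind. Our proof of Theorem~\ref{thm:main} starts from the constraint systems behind the inapproximability of clique \citep{Has99,Zuc07}. The proof of Theorem~\ref{thm:short} uses long codes \citep{BGS98} and the Fourier decoding method of \citet{Has01}. The idea of replacing noise by a non-linear term, so that a perfect solution is preserved, is taken from \citet{HK05}.

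\section{Preliminaries}

We use the framework of \citet{DAL21}. A \emph{state} is an assignment to a finite set $L$ of propositions. A \emph{trace} $\rho$ is a non-empty finite sequence of states, and $\rho[i]$ is its $i$-th state. A \emph{sample} is a finite set of traces $\Gamma$, partitioned into \emph{positive} traces $\Gamma_T$ and \emph{negative} traces $\Gamma_F$. It is \emph{balanced} if $|\Gamma_T|=|\Gamma_F|$. Its \emph{size} $N$ is the length of its encoding, with every state written out. We write $S$ for the set of states occurring in $\Gamma$.

A conditional norm consists of three propositional formulas: a condition, a prohibited or obligatory formula, and a deadline. Every formula defines a subset of $S$, and every subset of $S$ is defined by a disjunction with one disjunct for each of its states. We therefore present norms as triples of subsets of $S$. In our reductions, states are given by name and are encoded with $\lceil\log_2|S|\rceil$ propositions.

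\begin{definition}[Violation]
A \emph{prohibition} $(X_C,X_P,X_D)$ is violated on $\rho$ at positions $i\le j$ if $\rho[i]\in X_C$, $\rho[j]\in X_P$, and $\rho[l]\notin X_D$ for all $i<l<j$. An \emph{obligation} $(X_C,X_O,X_D)$ is violated on $\rho$ at positions $i\le j$ if $\rho[i]\in X_C$, $\rho[j]\in X_D$, and $\rho[l]\notin X_O$ for all $i\le l\le j$. A norm is \emph{obeyed} on $\rho$ if it is violated at no positions.
\end{definition}

These are the conditions in the set-based formulations of both synthesis problems by Dell'Anna et al. The two kinds of norm turn out to be interchangeable.

\begin{lemma}\label{lem:same}
Every obligation can be converted in polynomial time into a prohibition that is violated on the same traces over $S$, and conversely.
\end{lemma}
\begin{proof}
By definition, the obligation $(X_C,X_O,X_D)$ has the same violations as the prohibition $(X_C\setminus X_O,X_D\setminus X_O,X_O)$.

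Given a prohibition $(X_C,X_P,X_D)$, let $Y=X_D\setminus(X_C\cup X_P)$. By the first part, the obligation $(X_C,Y,X_P)$ is equivalent to the prohibition $(X_C,X_P,Y)$. Since $Y\subseteq X_D$, the latter is violated whenever $(X_C,X_P,X_D)$ is. Conversely, take a violation of $(X_C,X_P,Y)$ with $j-i$ minimal. No state strictly between $i$ and $j$ is in $Y$, and by minimality none is in $X_C\cup X_P$. Hence none is in $X_D$.
\end{proof}

From now on we consider only prohibitions. By Lemma~\ref{lem:same}, our results on synthesis also hold for obligations and for mixtures of the two kinds.

\begin{definition}[Accuracy]
A \emph{classifier} maps traces to $\{0,1\}$. Its \emph{accuracy} on $\Gamma$ is the fraction of traces that are negative and mapped to $1$, or positive and mapped to $0$. It is \emph{correct} if its accuracy is $1$.
\end{definition}

\begin{definition}[Combination of Norms]
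A \emph{$k$-combination} consists of norms $\alpha_1,\ldots,\alpha_k$ and a function $F:\{0,1\}^k\to\{0,1\}$. It maps $\rho$ to $F(b_1,\ldots,b_k)$, where $b_i=1$ iff $\alpha_i$ is violated on $\rho$. A \emph{set of norms} is the case where $F$ is disjunction.
\end{definition}

The representation of $F$ will not matter. Given the norms, an optimal $F$ on $\Gamma$ can be computed by taking the majority label among the traces with each vector $(b_1,\ldots,b_k)$.

\section{Complexity of Approximate Norm Synthesis}

We begin with the baseline against which our lower bound is measured.

\begin{proposition}\label{prop:easy}
It is decidable in polynomial time whether some set of norms, of any size, is correct for $\Gamma$. If one is, $\Gamma$ is balanced and $1\le k\le|\Gamma_F|$, then a set of at most $k$ norms with accuracy at least $1/2+k/|\Gamma|\ge1/2+k/N$ can be found in polynomial time.
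\end{proposition}
\begin{proof}
For $\rho\in\Gamma_F$ and $i\le j$, the prohibition
\[
\alpha_{\rho,i,j}=\bigl(\{\rho[i]\},\ \{\rho[j]\},\ S\setminus\{\rho[l]:i<l<j\}\bigr)
\]
is violated on $\rho$. Any prohibition $\alpha$ violated on $\rho$ at $i,j$ has condition and prohibited sets containing those of $\alpha_{\rho,i,j}$, and a deadline set contained in that of $\alpha_{\rho,i,j}$. So every trace violating $\alpha_{\rho,i,j}$ violates $\alpha$. Hence a correct set exists iff, for each $\rho\in\Gamma_F$, some $\alpha_{\rho,i,j}$ is obeyed on all positive traces. This can be checked by trying all $i,j$. Choosing such a norm for each of $k$ negative traces gives the stated accuracy.
\end{proof}

\subsection{Combinations of Norms}

\begin{definition}
For $0<\varepsilon<1$, the \emph{$\varepsilon$-approximate synthesis problem} is the following promise problem:
\begin{description}
\item[Instance] A balanced sample $\Gamma$ of size $N$, with $N^{1-\varepsilon}>2$.
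\item[Question] Given that one of the following holds, which is it?
\begin{description}
\item[Yes] a single norm is correct for $\Gamma$
\item[No] for every $k\ge1$, every $k$-combination has accuracy at most $1/2+k/N^{1-\varepsilon}$
\end{description}
\end{description}
\end{definition}

\begin{theorem}\label{thm:main}
For every $0<\varepsilon<1$, the $\varepsilon$-approximate synthesis problem is NP-hard, even if the number of states and the length of each trace are at most $N^{\varepsilon}$.
\end{theorem}

We use two published results. The first says that NP has probabilistically checkable proofs with perfect completeness and arbitrarily small amortised free bit complexity. The second is Zuckerman's disperser.

\begin{fact}[\citealp{Has99,HK05}]\label{fact:pcp}
For every $\beta>0$ there are constants $\theta\ge1$ and $q$ such that SAT has a polynomial-time verifier with the following properties. It uses logarithmically many random bits and reads at most $q$ bits of a proof non-adaptively. For each random string, it accepts at most $2^{\beta\theta}$ assignments to the bits read. If the input is satisfiable, some proof is always accepted. Otherwise, every proof is accepted with probability less than $2^{-\theta}$.
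\end{fact}

\begin{fact}[\citealp{Zuc07}]\label{fact:disp}
For every $\gamma>0$ there is $c>0$ such that, for every fixed $\theta\ge1$ and all large $n$, there is a function $G:\{0,1\}^n\times\{1,\ldots,D\}\to\{0,1\}^r$, uniformly computable in polynomial time, with $D\le cn/\theta$ and $r=\Omega(n)$, and with the following property. If $W\subseteq\{0,1\}^n$ and $|W|\ge2^{\gamma n}$, then the image of $W\times\{1,\ldots,D\}$ has at least $2^{r-\theta}$ elements.
\end{fact}

A \emph{test} $w$ consists of a set $V_w$ of Boolean variables and a list $A_w$ of assignments to $V_w$. An assignment \emph{passes} $w$ if its restriction to $V_w$ is in $A_w$. The next lemma is the amplification argument of \citet{Zuc07}. We repeat it because we need the bounds on the numbers of variables.

\begin{lemma}\label{lem:tests}
Let $0<\gamma<1$. Consider systems of $m$ tests over at most $m^\gamma$ variables, where $m$ is a power of two, $|V_w|=O(\log m)$ and $|A_w|\le m^\gamma$. It is NP-hard to distinguish systems where some assignment passes all tests from systems where every assignment passes fewer than $m^\gamma$ tests. We may require $m$ to exceed any given constant.
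\end{lemma}
\begin{proof}
Take $c$ from Fact~\ref{fact:disp} and apply Fact~\ref{fact:pcp} with $\beta=\gamma/c$. If the verifier uses $r_0$ random bits, at most $q2^{r_0}$ proof bits are ever read. These are the variables. Choose $n$, logarithmic in the input length, large enough that $r\ge r_0$ and $2^{\gamma n}\ge q2^{r_0}$. Let the verifier ignore its surplus random bits, and put $m=2^n$.

The test $w\in\{0,1\}^n$ requires the verifier to accept on each of the random strings $G(w,1),\ldots,G(w,D)$. It has at most $qD=O(\log m)$ variables and at most $2^{\beta\theta D}\le m^\gamma$ accepted assignments, which can be listed in polynomial time. A proof that is always accepted passes all tests. A proof that passes at least $m^\gamma$ tests is accepted with probability at least $2^{-\theta}$ by Fact~\ref{fact:disp}, so in that case the input is satisfiable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
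We reduce from Lemma~\ref{lem:tests} with $\gamma=\varepsilon/3$. Each test will give a pair of traces, one positive and one negative, which a norm can tell apart only if its deadline encodes an assignment passing the test.

The states are $s$, $t$, $d$, and two states $z_{x,0},z_{x,1}$ for each variable $x$. For a test $w$, let
\[
S_w=\{s,t,d\}\cup\{z_{x,0},z_{x,1}:x\in V_w\}.
\]
The positive trace $\rho_w^+$ is the concatenation of the following blocks:
\begin{itemize}
\item first, the index of $w$ written with $\log_2m$ binary digits, using $d$ for $0$ and $t$ for $1$ [so different tests give different traces];
\item a block $(p,p',d)$ for every $(p,p')\in S_w\times S_w$ other than $(s,t)$ [so a norm obeyed here can only use $s$ as condition and $t$ as prohibited state];
\item a block $(s,z_{x,0},z_{x,1},t,d)$ for every $x\in V_w$ [so the deadline must exclude a value of $x$].
\end{itemize}
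The negative trace $\rho_w^-$ is the concatenation of:
\begin{itemize}
\item the whole of $\rho_w^+$, followed by $d$ [so every violation on $\rho_w^+$ is inherited];
\item for every $a\in A_w$, an \emph{answer block} consisting of $s$, the states $z_{x,a(x)}$ for $x\in V_w$, and then $t,d$.
\end{itemize}
These $2m$ traces are distinct and form a balanced sample, computable in polynomial time. Each has length $O(m^\gamma\log m)$, and $|S|\le2m^\gamma+3$. For large $m$, both quantities are at most $m^{2\gamma}$, and $m\le N\le m^{1+2\gamma}$. This gives the two bounds of $N^\varepsilon$. Since $(1+2\gamma)(1-3\gamma)\le1-\gamma$, it also gives
\begin{equation}\label{eq:size}
N^{1-\varepsilon}\le m^{1-\gamma}.
\end{equation}

Assume that an assignment $\sigma$ passes all tests. Let
\begin{equation}\label{eq:norm}
X_C=\{s\},\qquad X_P=\{t\},\qquad X_D=\{d\}\cup\{z_{x,b}:b\ne\sigma(x)\}.
\end{equation}
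Consider an occurrence of $s$ and a later occurrence of $t$ in $\rho_w^+$. If they are in different blocks, there is a $d$ between them, because every block containing $s$ ends in $d$. If they are in the same block, it has the form $(s,z_{x,0},z_{x,1},t,d)$, and one of $z_{x,0},z_{x,1}$ is in $X_D$. So the norm is obeyed on $\rho_w^+$. It is violated on $\rho_w^-$ in the answer block for the restriction of $\sigma$ to $V_w$. Hence \textbf{Yes} holds.

Now assume that every assignment passes fewer than $m^\gamma$ tests. Let $\alpha=(X_C,X_P,X_D)$ be any prohibition. Say that $\alpha$ \emph{separates} $w$ if it is violated on exactly one of $\rho_w^+$ and $\rho_w^-$. Define an assignment by $\sigma_\alpha(x)=1$ iff $z_{x,1}\notin X_D$. We claim that $\sigma_\alpha$ passes every test that $\alpha$ separates.

Suppose $\alpha$ separates $w$. As $\rho_w^+$ is a prefix of $\rho_w^-$, the norm is obeyed on $\rho_w^+$ and violated on $\rho_w^-$, say at $i\le j$. Put $p=\rho_w^-[i]\in X_C$ and $p'=\rho_w^-[j]\in X_P$. Then $(p,p')=(s,t)$, since otherwise the block $(p,p',d)$ would give a violation on $\rho_w^+$. Position $j$ is outside the prefix $\rho_w^+$, so it is the position of $t$ in the answer block of some $a\in A_w$. Position $i$ holds $s$, so it is not later than the start of that block. Therefore $z_{x,a(x)}\notin X_D$ for every $x\in V_w$. Since $s\in X_C$, $t\in X_P$ and the block $(s,z_{x,0},z_{x,1},t,d)$ contains no violation, we also have $z_{x,1-a(x)}\in X_D$. Thus $\sigma_\alpha$ agrees with $a$ on $V_w$, which proves the claim.

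It follows that any $k$ norms together separate at most $km^\gamma$ tests. For every other test $w$, a combination of these norms gives the same output on $\rho_w^+$ and $\rho_w^-$, and so is wrong on one of them. By (\ref{eq:size}), its accuracy is at most
\[
\frac{m+km^\gamma}{2m}\le\frac12+\frac{k}{N^{1-\varepsilon}}.
\]
Hence \textbf{No} holds.
\end{proof}

In particular, suppose that one norm is promised to be correct. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm always finds a correct combination of at most $N^{1-\varepsilon}$ norms (apply the theorem with $\varepsilon/2$). Proposition~\ref{prop:easy} finds one with at most $N$ norms.

The bounds on the number of states and the length of traces give a consequence for learning from random traces, by the standard argument of \citet{PV88}.

\begin{corollary}
Let $c$ be a constant. Unless $\mathrm{NP}=\mathrm{RP}$, there is no randomised algorithm with the following behaviour. It receives $L$, $S$ and $\ell$, and draws traces of length at most $\ell$ over $S$ from an arbitrary distribution, labelled by an unknown norm. In time $T=(|L||S|\ell)^c$, and with probability at least $2/3$, it outputs a combination of norms with accuracy at least $1/2+1/T$ under that distribution.
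\end{corollary}
\begin{proof}
Take $\varepsilon<1/(6c+1)$ and run the algorithm on the uniform distribution over a sample from Theorem~\ref{thm:main}. Then $T\le N^{3c\varepsilon}$, and the output has $k\le T$ norms, so $1/T>k/N^{1-\varepsilon}$. Accept if the best combination of these norms has accuracy at least $1/2+1/T$. This accepts \textbf{Yes} instances with probability at least $2/3$ and never accepts \textbf{No} instances.
\end{proof}

\subsection{Traces of Bounded Length}

We now fix the length of the traces. We also allow more general classifiers, restricting only the number of kinds of state that they distinguish.

\begin{definition}[Abstract Classifier]
A classifier is \emph{$K$-abstract} if there is a map $h:S\to\{1,\ldots,K\}$ such that its output on $\rho$ depends only on the sequence $h(\rho[1]),h(\rho[2]),\ldots$
\end{definition}

Every $k$-combination is $8^k$-abstract: let $h$ record membership in the $3k$ sets. An LTL formula of any size with $k$ distinct maximal propositional subformulas is $2^k$-abstract. A nondeterministic automaton with $k$ control states that reads the states of the MAS is $2^{k^2}$-abstract: let $h$ record the transition relation that each state induces.

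\begin{theorem}\label{thm:short}
For every fixed $K\ge8$ and $0<\eta<1/2$, it is NP-hard to distinguish the following cases for a balanced sample in which all traces have length 13:
\begin{description}
\item[Yes] a single norm is correct
\item[No] every $K$-abstract classifier has accuracy at most $1/2+\eta$
\end{description}
\end{theorem}

We reduce from \emph{label cover}. An instance consists of a bipartite graph $(U,V,E)$ without parallel edges, finite non-empty label sets $I$ for $U$ and $J$ for $V$, and a map $\pi_e:J\to I$ for each edge $e$. A labelling $\lambda$ \emph{satisfies} $e=(u,v)$ if $\pi_e(\lambda(v))=\lambda(u)$.

\begin{fact}[\citealp{ALM98,Raz98}]\label{fact:lc}
For every $0<\delta<1$ there are $I$ and $J$ for which it is NP-hard to distinguish instances where some labelling satisfies all edges from instances where every labelling satisfies at most a fraction $\delta$ of them.
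\end{fact}

The reduction depends on one inequality. Let $\Omega$ be the set of the six ordered pairs of distinct elements of $\{1,2,3\}$. Independently for each $j\in J$, choose $(y_j,y'_j)\in\Omega$ uniformly, and then choose $o_j\in\{y_j,y'_j\}$ uniformly. We write $[\psi]$ for the truth value, $0$ or $1$, of a statement $\psi$. For $Q:\Omega^J\to\mathbb{R}$ and $B\subseteq J$, define
\[
Q_B(o)=\E\Bigl[Q(y,y')\prod_{j\in B}(-1)^{[o_j=y_j]}\ \Big|\ o\Bigr].
\]

\begin{lemma}\label{lem:contract}
$\displaystyle\sum_{B\subseteq J}(4/3)^{|B|}\,\E[Q_B(o)^2]\le\E[Q(y,y')^2]$.
\end{lemma}
\begin{proof}
All $L^2$ spaces are taken with the uniform distribution. First consider one coordinate. Given $o_j=c$, the pair $(y_j,y'_j)$ is uniform among the four pairs containing $c$. For $\varphi:\Omega\to\mathbb{R}$, the unsigned and signed conditional expectations are therefore
\begin{align*}
T_0\varphi(c)&=\tfrac14\sum_{c'\ne c}\bigl(\varphi(c',c)+\varphi(c,c')\bigr),\\
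T_1\varphi(c)&=\tfrac14\sum_{c'\ne c}\bigl(\varphi(c',c)-\varphi(c,c')\bigr).
\end{align*}
Write $\varphi=\varphi_0+\varphi_1$ with $\varphi_0$ symmetric and $\varphi_1$ antisymmetric. These parts are orthogonal. We have $T_0\varphi=T_0\varphi_0$, and so $\|T_0\varphi\|^2\le\|\varphi_0\|^2$ by Jensen's inequality. Put $p_1=\varphi_1(1,2)$, $p_2=\varphi_1(2,3)$ and $p_3=\varphi_1(3,1)$. Then $\|\varphi_1\|^2=\frac13\sum_ip_i^2$, and the values of $T_1\varphi$ are $(p_3-p_1)/2$, $(p_1-p_2)/2$ and $(p_2-p_3)/2$. Hence
\[
\|T_1\varphi\|^2=\tfrac1{12}\Bigl(3\sum_ip_i^2-\bigl(\sum_ip_i\bigr)^2\Bigr)\le\tfrac34\|\varphi_1\|^2 .
\]
So the linear map $\varphi\mapsto(T_0\varphi,\sqrt{4/3}\,T_1\varphi)$, into the orthogonal sum of two copies of $L^2(\{1,2,3\})$, has operator norm at most $1$. The same holds for its $|J|$-th tensor power. By independence of the coordinates, that power maps $Q$ to the family $\bigl((4/3)^{|B|/2}Q_B\bigr)_{B\subseteq J}$.
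\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Take an instance from Fact~\ref{fact:lc} with $\delta=\eta^2/K^{14}$. We use three kinds of state, where $u\in U$, $v\in V$ and $c\in\{1,2,3\}$:
\begin{itemize}
\item $a(u,f)$ for $f\in\{0,1\}^I$ [this state will carry a bit];
\item $r_c(v,o,g)$ for $o\in\{1,2,3\}^J$ and $g\in\{0,1\}^J$ [this state will also carry a bit];
\item $q_c(v,y,y')$ for $(y,y')\in\Omega^J$ [this state will be a gate, which is closed when it is in the deadline].
\end{itemize}
A \emph{seed} consists of an edge $e=(u,v)$, a bit $b$, a vector $f\in\{0,1\}^I$, a pair $(y,y')\in\Omega^J$, and a vector $o$ with $o_j\in\{y_j,y'_j\}$ for all $j$. Given a seed, define $g\in\{0,1\}^J$ by
\begin{equation}\label{eq:g}
g_j=b\oplus f_{\pi_e(j)}\oplus[o_j=y_j].
\end{equation}
With $a=a(u,f)$, $q_c=q_c(v,y,y')$ and $r_c=r_c(v,o,g)$, the trace of the seed is
\[
(a,\ q_1,r_1,q_1,\ a,\ q_2,r_2,q_2,\ a,\ q_3,r_3,q_3,\ a).
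\]
It is negative if $b=1$ and positive if $b=0$.

A trace determines $u,v,f,y,y',o$ and $g$, hence $e$, and hence $b$ by (\ref{eq:g}). So distinct seeds give distinct traces, and the sample is balanced. In a uniformly random trace, $e$, $b$, $f$ and $(y,y',o)$ are independent, the first three are uniform, and the last is distributed as in Lemma~\ref{lem:contract}. The reduction is polynomial because $I$ and $J$ are fixed.

Assume that $\lambda$ satisfies all edges. Give $a(u,f)$ the bit $f_{\lambda(u)}$, and give $r_c(v,o,g)$ the bit $g_{\lambda(v)}\oplus[o_{\lambda(v)}=c]$. Let $X_C$ consist of the states with bit $1$, let $X_P$ consist of the states with bit $0$, and let $X_D$ consist of the states $q_c(v,y,y')$ with $y_{\lambda(v)}\ne c$. These sets are pairwise disjoint.

Consider the trace of a seed, and put $j=\lambda(v)$ and $c=y_j$. The deadline states cut the trace into single states and one segment $(a,q_c,r_c,q_c,a)$. A violation must lie within this segment. Since $a$ and $r_c$ occur there in both orders, there is a violation iff their bits differ. By (\ref{eq:g}), the sum of their bits is
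\[
f_{\pi_e(j)}\oplus g_j\oplus[o_j=y_j]=b .
\]
So the norm is correct, and \textbf{Yes} holds.

Now assume that every labelling satisfies at most a fraction $\delta$ of the edges, and fix a $K$-abstract classifier with map $h$. The \emph{type} of a trace is the tuple of values of $h$ on $a,q_1,q_2,q_3,r_1,r_2,r_3$. There are $K^7$ types, and the output of the classifier is a function $F$ of the type. For a type $\tau$, let
\[
\Delta_\tau=\E\bigl[(-1)^b\,[\text{the trace has type }\tau]\bigr].
\]
The accuracy is $\frac12+\frac12\sum_\tau(-1)^{F(\tau)}\Delta_\tau$. It suffices to show that $\Delta_\tau^2\le2\delta$ for every $\tau$, since the accuracy is then at most $\frac12+\frac12K^7\sqrt{2\delta}\le\frac12+\eta$.

Fix $\tau$. The indicator of type $\tau$ is a product $A_u(f)\,Q_v(y,y')\,R_v(o,g)$ of $\{0,1\}$-valued functions, which check the values of $h$ on $a$, on the $q_c$, and on the $r_c$, respectively. (Extend $h$ arbitrarily to named states that do not occur.) Thus $\Delta_\tau=\E_e[\Delta_e]$, where for $e=(u,v)$,
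\[
\Delta_e=\E\bigl[(-1)^bA_u(f)\,Q_v(y,y')\,R_v(o,g)\mid e\bigr].
\]
Let $\chi_B(g)=\prod_{j\in B}(-1)^{g_j}$, and take the Fourier expansions
\[
A_u(f)=\sum_{H\subseteq I}\widehat A_u(H)\chi_H(f),\qquad
R_v(o,g)=\sum_{B\subseteq J}\widehat R_{v,o}(B)\chi_B(g).
\]
Put $w_v(B)=\E_o[\widehat R_{v,o}(B)^2]$. By Parseval's identity, $\sum_H\widehat A_u(H)^2\le1$ and $\sum_Bw_v(B)\le1$.

Let $B^e\subseteq I$ be the set of labels with an odd number of preimages in $B$ under $\pi_e$. By (\ref{eq:g}),
\[
\chi_B(g)=(-1)^{b|B|}\,\chi_{B^e}(f)\prod_{j\in B}(-1)^{[o_j=y_j]}.
\]
Substitute this into $\Delta_e$. Averaging over $b$ removes the terms with $|B|$ even. Averaging over $f$, and over $(y,y')$ given $o$, leaves
\[
\Delta_e=\sum_{|B|\text{ odd}}\widehat A_u(B^e)\;\E_o\bigl[\widehat R_{v,o}(B)\,(Q_v)_B(o)\bigr].
\]
We apply the Cauchy--Schwarz inequality over $B$ and $o$:
\[
\Delta_e^2\le\Bigl(\sum_{|B|\text{ odd}}(\tfrac34)^{|B|}\widehat A_u(B^e)^2w_v(B)\Bigr)
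\Bigl(\sum_B(\tfrac43)^{|B|}\E_o[(Q_v)_B(o)^2]\Bigr).
\]
The second factor is at most $1$ by Lemma~\ref{lem:contract}. Since $(3/4)^n\le2/n$ for all $n\ge1$, we obtain
\begin{equation}\label{eq:decode}
\Delta_e^2\le2\sum_{|B|\text{ odd}}\frac{\widehat A_u(B^e)^2\,w_v(B)}{|B|}.
\end{equation}

Now label the vertices independently at random. Each $u\in U$ picks a set $H$ with probability $\widehat A_u(H)^2$, and each $v\in V$ picks a set $B$ with probability $w_v(B)$. The vertex then takes a uniformly random element of its set. With the remaining probability, or if the set is empty, it takes an arbitrary label.

If $|B|$ is odd, then $B^e$ is non-empty and each of its elements has a preimage in $B$. So, given that $v$ picks $B$ and $u$ picks $B^e$, the edge $e$ is satisfied with probability at least $1/|B|$. By (\ref{eq:decode}), $e$ is satisfied with probability at least $\Delta_e^2/2$ overall. The expected fraction of satisfied edges is at most $\delta$. Therefore $\Delta_\tau^2\le\E_e[\Delta_e^2]\le2\delta$, and \textbf{No} holds.
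\end{proof}

\section{Complexity of Exact Norm Synthesis}\label{sec:exact}

When no mistakes are allowed, we can locate the boundary of tractability precisely.

\begin{definition}
For fixed $k,\ell\ge1$, the \emph{$(k,\ell)$-synthesis problem} is:
\begin{description}
\item[Instance] A sample $\Gamma$ whose negative traces have length at most $\ell$.
\item[Question] Is there a set of at most $k$ norms such that
\begin{description}
\item[Neg] each negative trace violates at least one of them
\item[Pos] each positive trace obeys all of them
\end{description}
\end{description}
\end{definition}

\begin{theorem}\label{thm:exact}
The $(k,\ell)$-synthesis problem is solvable in polynomial time if $\ell=1$ or $k+\ell\le4$. Otherwise it is NP-complete, even if positive traces have length at most $2$, and for $\ell\ge3$ even if they have length $1$.
\end{theorem}
\begin{proof}
A state occurring in no positive trace can be added to both $X_C$ and $X_P$ of a norm without affecting \textbf{Pos}. We may therefore delete the negative traces containing such a state. Afterwards every state occurs in a positive trace, so \textbf{Pos} forces $X_C\cap X_P=\emptyset$ in every norm, and violations can occur only at positions $i<j$. If a negative trace of length $1$ remains, there is no solution. If no negative trace remains, there is one. This settles $\ell=1$, and we may assume that negative traces have length at least $2$.

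\emph{Length 2.} Negative traces have no interior positions, so we may take $X_D=S$ in every norm. Let $R$ consist of the pairs $(p,p)$ and the pairs of consecutive states of positive traces. A norm satisfies \textbf{Pos} iff $X_C\times X_P$ is disjoint from $R$. Such a norm is violated on $(p,p')$ iff $p\in X_C$ and $p'\in X_P$. Form a graph on the negative traces, with loops allowed, by joining $(p,p')$ and $(r,r')$ if $(p,r')\in R$ or $(r,p')\in R$. A set of negative traces can all violate one norm satisfying \textbf{Pos} iff the set is independent. So a solution exists iff the graph is $k$-colourable, which is decidable in polynomial time for $k\le2$.

Every simple graph arises in this way. For each vertex $v$, take the negative trace $(x_v,y_v)$ and the positive traces $(x_v)$ and $(y_v)$. For adjacent $u,v$, add the positive trace $(x_u,y_v)$. As $k$-colourability is NP-hard for each $k\ge3$ \citep{GJ79}, so is $(k,2)$-synthesis.

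\emph{Length 3, one norm.} Let $M$ be the set of middle states of negative traces of length $3$. We claim that any solution $(X_C,X_P,X_D)$ remains a solution when $X_D$ is replaced by $S\setminus M$. By the proof of Lemma~\ref{lem:same}, we may assume that $X_D$ is disjoint from $X_C\cup X_P$. The middle state of a negative trace is either an endpoint or an interior state of any violation on it, so it is not in $X_D$. Thus $X_D\subseteq S\setminus M$. Enlarging $X_D$ to $S\setminus M$ preserves \textbf{Pos}, and it preserves \textbf{Neg} because no interior state of a negative trace is added.

Fix $X_D=S\setminus M$, and introduce Boolean variables $C_p$ and $P_p$ for $p\in X_C$ and $p\in X_P$. Then \textbf{Pos} is the conjunction of the clauses $\neg C_{\rho[i]}\vee\neg P_{\rho[j]}$, over positive traces $\rho$ and positions $i\le j$ with no deadline state strictly between them. A negative trace $(x,y)$ requires $C_x\wedge P_y$. A negative trace $(x,y,z)$ requires
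\[
(C_x\wedge P_y)\vee(C_x\wedge P_z)\vee(C_y\wedge P_z).
\]
Considering the two values of $C_x$ shows that this is equivalent to
\[
(C_x\vee C_y)\wedge(C_x\vee P_z)\wedge(P_y\vee P_z).
\]
We obtain an instance of 2SAT, which is solvable in polynomial time.

\emph{Length 3, at least two norms.} Given a graph, take a positive trace $(x)$ for each vertex and a negative trace $(x,y,x)$ for each edge $\{x,y\}$. From a solution, colour each vertex by the vector recording which of the $k$ condition sets contain it. A norm violated on $(x,y,x)$ has one endpoint of the edge in $X_C$ and the other in $X_P$, hence outside $X_C$. So the colouring is proper. Conversely, from a proper colouring by $\{0,1\}^k$, let the $i$-th norm have as $X_C$ and $X_P$ the vertices whose $i$-th bit is $1$ and $0$, respectively, and let $X_D=\emptyset$. This is a solution. Thus $2^k$-colourability reduces to $(k,3)$-synthesis, which gives NP-hardness for all $k\ge2$ and $\ell\ge3$.

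\emph{Length 4, one norm.} It is NP-hard to decide whether a set can be split into two parts so that each of a given family of triples meets both parts \citep{Lov73,GJ79}. Take a positive trace $(x)$ for each element and a negative trace $(x,y,z,x)$ for each triple. In a solution, every triple meets the disjoint sets $X_C$ and $X_P$, so $X_C$ and its complement form a splitting. Conversely, take the two parts of a splitting as $X_C$ and $X_P$, with $X_D=\emptyset$. The closed walk $(x,y,z,x)$ visits both parts, so it has a step from $X_C$ to $X_P$, which is a violation. This gives NP-hardness for $k=1$ and all $\ell\ge4$.

In every case the problem is in NP, since the $3k$ sets can be guessed and checked.
\end{proof}

\section{Complexity of Revision}

In revision, the designer already has a norm and wants to adapt it to the data. Having a norm with the right condition and the right prohibited states does not make approximation easier.

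\begin{corollary}
Theorem~\ref{thm:main} remains true if the instance also contains a prohibition $\alpha$, and \textbf{Yes} is strengthened to say that a correct norm is obtained by adding states to the deadline of $\alpha$.
\end{corollary}
\begin{proof}
Take $\alpha=(\{s\},\{t\},\{d\})$ and compare it with (\ref{eq:norm}).
\end{proof}

\citet{DAL21} derive the hardness of minimal revision from that of synthesis. Minimal revision is in fact hard on traces for which synthesis is polynomial by Theorem~\ref{thm:exact}. Let the \emph{distance} between two prohibitions be the total number of insertions and deletions of states needed to turn the three sets of one into those of the other.

\begin{proposition}
Given a sample, a prohibition $\alpha$ and a number $n$, it is NP-complete to decide whether there is a correct prohibition within distance $n$ of $\alpha$, even if all traces have length at most $3$.
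\end{proposition}
\begin{proof}
Membership in NP is immediate. We reduce from vertex cover \citep{GJ79}. The states are the vertices and a new state $t$. All one-state traces are positive, each edge $\{x,y\}$ gives a negative trace $(x,y,t)$, and $\alpha=(\emptyset,\{t\},\emptyset)$. A vertex cover $X$ gives the correct prohibition $(X,\{t\},\emptyset)$ at distance $|X|$. Conversely, a correct prohibition has $X_C\cap X_P=\emptyset$, so its violation on $(x,y,t)$ starts at $x$ or $y$. Hence $X_C$ contains a vertex cover, and the distance is at least $|X_C|$.
\end{proof}

\section{Conclusions}

We have shown that, unless $\mathrm{P}=\mathrm{NP}$, using one norm per negative trace gives essentially the best accuracy that a polynomial-time algorithm can guarantee on balanced data. This holds even when one norm would suffice and norms may be combined arbitrarily. For a single norm, exact synthesis is polynomial on traces of length 3 and NP-complete on traces of length 4, and any constant gain over guessing is NP-hard on traces of length 13. We do not know the least length at which this last statement holds. It would also be useful to find assumptions on the transition system generating the traces under which accurate norms can be found efficiently.

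\begin{thebibliography}{99}

\bibitem[Arora et~al.(1998)]{ALM98}
Arora, S.; Lund, C.; Motwani, R.; Sudan, M.; and Szegedy, M. 1998. Proof verification and the hardness of approximation problems. \emph{Journal of the ACM} 45(3):501--555.

\bibitem[Bellare et~al.(1998)]{BGS98}
Bellare, M.; Goldreich, O.; and Sudan, M. 1998. Free bits, PCPs, and nonapproximability---towards tight results. \emph{SIAM Journal on Computing} 27(3):804--915.

\bibitem[Bordais et~al.(2023)]{BNR23}
Bordais, B.; Neider, D.; and Roy, R. 2023. Learning temporal properties is NP-hard. arXiv:2312.11403.

\bibitem[Chalermsook et~al.(2014)]{CLN14}
Chalermsook, P.; Laekhanukit, B.; and Nanongkai, D. 2014. Pre-reduction graph products: Hardnesses of properly learning DFAs and approximating EDP on DAGs. In \emph{Proc.\ FOCS 2014}.

\bibitem[Dell'Anna et~al.(2021)]{DAL21}
Dell'Anna, D.; Alechina, N.; Logan, B.; L\"offler, M.; Dalpiaz, F.; and Dastani, M. 2021. The complexity of data-driven norm synthesis and revision. arXiv:2112.02626.

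\bibitem[Dell'Anna et~al.(2022)]{DAD22}
Dell'Anna, D.; Alechina, N.; Dalpiaz, F.; Dastani, M.; and Logan, B. 2022. Data-driven revision of conditional norms in multi-agent systems. \emph{Journal of Artificial Intelligence Research} 75:1549--1593.

\bibitem[Fijalkow and Lagarde(2021)]{FL21}
Fijalkow, N., and Lagarde, G. 2021. The complexity of learning linear temporal formulas from examples. arXiv:2102.00876.

\bibitem[Garey and Johnson(1979)]{GJ79}
Garey, M.~R., and Johnson, D.~S. 1979. \emph{Computers and Intractability}. W.~H. Freeman.

\bibitem[H{\aa}stad(1999)]{Has99}
H{\aa}stad, J. 1999. Clique is hard to approximate within $n^{1-\varepsilon}$. \emph{Acta Mathematica} 182:105--142.

\bibitem[H{\aa}stad(2001)]{Has01}
H{\aa}stad, J. 2001. Some optimal inapproximability results. \emph{Journal of the ACM} 48(4):798--859.

\bibitem[H{\aa}stad and Khot(2005)]{HK05}
H{\aa}stad, J., and Khot, S. 2005. Query efficient PCPs with perfect completeness. \emph{Theory of Computing} 1:119--148.

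\bibitem[Khot and Saket(2011)]{KS11}
Khot, S., and Saket, R. 2011. On the hardness of learning intersections of two halfspaces. \emph{Journal of Computer and System Sciences} 77(1):129--141.

\bibitem[Lov\'asz(1973)]{Lov73}
Lov\'asz, L. 1973. Coverings and colorings of hypergraphs. In \emph{Proc.\ 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing}, 3--12.

\bibitem[Pitt and Valiant(1988)]{PV88}
Pitt, L., and Valiant, L.~G. 1988. Computational limitations on learning from examples. \emph{Journal of the ACM} 35(4):965--984.

\bibitem[Pitt and Warmuth(1993)]{PW93}
Pitt, L., and Warmuth, M.~K. 1993. The minimum consistent DFA problem cannot be approximated within any polynomial. \emph{Journal of the ACM} 40(1):95--142.

\bibitem[Raz(1998)]{Raz98}
Raz, R. 1998. A parallel repetition theorem. \emph{SIAM Journal on Computing} 27(3):763--803.

\bibitem[Tinnemeier et~al.(2009)]{TDM09}
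Tinnemeier, N.; Dastani, M.; Meyer, J.-J.; and van der Torre, L. 2009. Programming normative artifacts with declarative obligations and prohibitions. In \emph{Proc.\ IAT 2009}.

\bibitem[Zuckerman(2007)]{Zuc07}
Zuckerman, D. 2007. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. \emph{Theory of Computing} 3:103--128.

\end{thebibliography}

\end{document}
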